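# Characterization and hardness for the positions of maximizer sets of bivariate assignment valuations

Claude

*Autonomous unpublished manuscript*

**Abstract** For a bivariate assignment valuation given by generic unit bids, the maximizer sets of positive type are unit triangles. We ask which lists of triangles arise in this way or, equivalently, which triangles with unit holes have a regular lozenge tiling. When every prescribed triangle touches the boundary of the domain, we give a characterization and a linear-time algorithm. When distance one from the boundary is allowed, the problem is NP-complete, even if a lozenge tiling is known to exist. With no restriction on this distance, and for each fixed $\varepsilon>0$, it is NP-hard to distinguish realizable lists of $\Phi$ triangles from lists that stay unrealizable when every triangle may move by $\Phi^{1-\varepsilon}$.

**Keywords** Assignment valuation · Lozenge tiling · Regular subdivision · NP-completeness

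**Mathematics Subject Classification** Primary 90C27 · Secondary 52B20, 68Q17

## 1 Introduction

An assignment valuation describes the joint demand of a set of bids, as in the product-mix auction [7]. This paper concerns two goods. Each bid $i\in V$ has prices $w(i,1),w(i,2)\in\mathbb R$ and a capacity $\varphi(i)\in\mathbb Z_{++}$. Put $\Phi=\sum_i\varphi(i)$. The *assignment valuation* $f$ has domain $T_\Phi=\{x\in\mathbb Z_+^2\mid x(1)+x(2)\le\Phi\}$, and $f(x)$ is the largest total price obtained by distributing the bundle $x$ among the bids within their capacities. Its *maximizer sets* are
$$D_f(p)=\arg\max\{f(x)-p^\top x\mid x\in T_\Phi\}\qquad(p\in\mathbb R^2).$$

These sets are possibly degenerate hexagons. A two-dimensional one is of *positive type* if its lower horizontal edge is longer than its upper one. Otsuka and Shioura [8] characterized assignment valuations through the types of their maximizer sets. They also showed that the positive-type sets correspond to the distinct bids, and that their slopes are the bid prices.

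The slopes of the positive-type sets can therefore be prescribed freely. We ask the corresponding question in the space of quantities: where can these sets be located?

For generic bids of capacity one, the positive-type sets are $\Phi$ unit triangles $x_i+\{(0,0),(1,0),(0,1)\}$. Here $x_i$ is the bundle that the other bids demand at the prices of bid $i$. We append the coordinate $x_i(0)=\Phi-1-x_i(1)-x_i(2)$ and call $x_i\in\mathbb Z_+^3$ a *position*. Its *depth* is $\min_jx_i(j)$, the distance of the triangle from the boundary. A list of $\Phi$ positions is *realizable* if its triangles are distinct and are exactly the positive-type maximizer sets of some assignment valuation on $T_\Phi$. We study the Position Realization Problem (PRP):

> given a list $X=(x_i\mid i\in V)$ of $\Phi$ positions, decide whether it is realizable, and if so, find bids that realize it.

A necessary condition is that $X$ be *spread out*:
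$$\sum_{j=0}^2\min_{i\in I}x_i(j)\le\Phi-|I|\qquad(\emptyset\ne I\subseteq V).$$
This condition settles the combinatorial relaxation of (PRP).

**Theorem 1.1** (Ardila and Billey [1, Theorem 6.2]) *A list of $\Phi$ positions is the list of triangles in a tiling of the convex hull of $T_\Phi$ by upright unit triangles and unit lozenges if and only if it is spread out.*

A tiling is *regular* if its tiles are the domains of linearity of a concave function. The realizable lists are precisely those that occur in regular tilings (Sect. 2.2). Ardila and Billey asked whether every spread-out list does [1, Question 8.3]. Yoo found a counterexample with $\Phi=6$ (see [2, Sect. 8] and [11]). Yao and Yudin showed that a list with a unique tiling is realizable [11, Proposition 3.6]. To our knowledge, neither a characterization of realizable lists nor the complexity of recognizing them was known.

We determine this complexity and show that it changes between depth zero and depth one.

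**Theorem 1.2** *For lists in which every position has depth zero, (PRP) can be solved in $O(\Phi)$ time. Such a list, if realizable, is realized by integer prices of magnitude $O(\Phi^2)$.*

**Theorem 1.3** *Deciding realizability is NP-complete, even for spread-out lists in which every position has depth at most one.*

Thus, unless NP = coNP, no strengthening of the spread-out condition gives a good characterization. One might still hope that the condition is approximately sufficient. Let $\operatorname{dist}(X)$ be the minimum of $\max_i\|x_i-x_i'\|_\infty$ over all realizable lists $(x_i'\mid i\in V)$. This number is always less than $\Phi$.

**Theorem 1.4**

(i) *There are a constant $c>0$ and spread-out lists $X$ of arbitrarily large length $\Phi$ with $\operatorname{dist}(X)>c\Phi$.*

(ii) *For every fixed $\varepsilon>0$, it is NP-hard to distinguish, among spread-out lists of unrestricted depth, those with $\operatorname{dist}(X)=0$ from those with $\operatorname{dist}(X)>\Phi^{1-\varepsilon}$.*

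Our obstruction is a cyclic chain of strict inequalities between lengths, which is the classical way to show that a subdivision is not regular [4]. We generate many such chains as periodic orbits of an expanding map on the boundary of a triangle, one orbit for each clause of a formula. Bids just off the boundary act as switches that can break the chains.

A related hardness result is due to Bérczi and Mendoza-Cadena [3]. They showed that finding an assignment valuation closest to a given bivariate function is strongly NP-hard. Their input is a table of function values, whereas (PRP) prescribes no values and no prices.

## 2 Preliminaries

The index $j$ is always read modulo 3. Good $0$ stands for receiving nothing.

### 2.1 Order systems

An *order system* on $V$ is a triple $(\succ_0,\succ_1,\succ_2)$ of linear orders such that no pair of elements is ordered in the same way by all three. These are the acyclic systems of Ardila and Ceballos [2]. We read $k\succ_j i$ as "$k$ precedes $i$." Define
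$$S_j(i)=\{k\mid k\succ_{j-1}i,\ i\succ_{j+1}k\},\qquad \rho_j(i)=|\{k\mid k\succ_j i\}|.$$
A non-constant cyclic sequence of three signs changes from minus to plus exactly once. Hence $S_0(i),S_1(i),S_2(i)$ partition $V\setminus\{i\}$. We call $(|S_0(i)|,|S_1(i)|,|S_2(i)|)$ the *position* of $i$, and $\rho_j(i)$ its *rank* in $\succ_j$. Distinct elements $i,k$ are *$j$-level* if $k\notin S_j(i)$ and $i\notin S_j(k)$.

**Proposition 2.1** *In an order system, the following hold for distinct $i,k$.*

(i) *If $k\in S_j(i)$, then $S_j(k)\subsetneq S_j(i)$.*

(ii) $\rho_j(i)=|S_{j+1}(i)|+|\{l\in S_j(i)\mid l\succ_j i\}|$.

(iii) *The pair $i,k$ is $j$-level if and only if both $\succ_{j+1}$ and $\succ_{j+2}$ order it oppositely to $\succ_j$.*

(iv) *We have $i\succ_jk$ if and only if $k\notin S_{j+1}(i)$ and $i\notin S_{j+2}(k)$.*

*Proof* Claim (i) follows from transitivity. For (ii), note that in $\succ_j$ all of $S_{j+1}(i)$ precedes $i$ and all of $S_{j+2}(i)$ follows $i$. A pair is $j$-level exactly when $\succ_{j+1}$ and $\succ_{j+2}$ agree on it, which gives (iii).

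The "only if" part of (iv) is immediate from the definition. Conversely, suppose that $k\succ_ji$. Then $k\notin S_{j+1}(i)$ gives $k\succ_{j+2}i$, and $i\notin S_{j+2}(k)$ gives $k\succ_{j+1}i$. These three relations cannot all hold. □

**Proposition 2.2** (cf. [2]) *The positions of an order system are spread out.*

*Proof* Let $i_j$ be the first element of $I$ in $\succ_{j-1}$. Any $k\in S_j(i_j)$ precedes all of $I$ in $\succ_{j-1}$, so $k\notin I$. It follows $i_j$ in $\succ_{j+1}$, so $k\notin S_{j+2}(i_{j+2})$. The three sets $S_j(i_j)$ are therefore disjoint subsets of $V\setminus I$. □

### 2.2 Configurations of bids

A *configuration* is a triple of injective maps $q_0,q_1,q_2:V\to\mathbb R$ with $q_0+q_1+q_2=0$. It defines an order system by $k\succ_ji\iff q_j(k)>q_j(i)$.

**Proposition 2.3** *A list is realizable if and only if it is the list of positions of a configuration.*

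*Proof* Merge identical bids, and put $b_i=(0,w(i,1),w(i,2))$ and $q_j(i)=b_i(j+1)-b_i(j+2)$. We use the following facts from [8, Lemma 3.2 and (4.3)]:

- The positive-type sets are the sets $D_f(p)$ with $p=(w(i,1),w(i,2))$ for some $i$.
- The horizontal edges of this set differ in length by $\varphi(i)$.
- This set is the Minkowski sum of the demands of the individual bids at $p$, where bid $k$ demands the goods $j$ that maximize $b_k(j)-b_i(j)$.

Thus all positive-type sets are unit triangles exactly when $\varphi\equiv1$ and $b_k-b_i$ has a unique largest entry for every ordered pair $k\ne i$. The latter condition says that each $q_j$ is injective. In that case the largest entry has index $j$ exactly when $k\in S_j(i)$. Finally, every configuration arises from the prices $w(i,1)=-q_2(i)$ and $w(i,2)=q_1(i)$. □

A small generic perturbation of a configuration keeps its orders and turns the two-dimensional maximizer sets into a regular lozenge tiling (see [9]). Conversely, by [8, Theorem 1.2], a concave function that induces a lozenge tiling is an assignment valuation up to an additive constant. This is the equivalence stated in Sect. 1.

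By Proposition 2.1 (iii) and $q_0+q_1+q_2=0$, every $j$-level pair in a configuration satisfies
$$|q_{j'}(i)-q_{j'}(k)|<|q_j(i)-q_j(k)|\qquad(j'\ne j).\tag{2.1}$$

## 3 Characterization, algorithm, and hardness

### 3.1 Positions of depth zero

Let $X$ consist of $\Phi\ge2$ distinct positions of depth zero. Fix a partition $V=V_0\cup V_1\cup V_2$ with $x_i(j)=0$ for $i\in V_j$. The *natural order* of $V_j$ lists it by increasing $x_i(j+1)$.

Define $\succ_j$ as follows. Each $i\in V_j$ receives rank $x_i(j+1)$. The remaining ranks, in increasing order, go first to $V_{j+1}$ and then to $V_{j+2}$, each taken in the reverse of its natural order.

Write $V_2,V_1,V_0$ around a cycle, each in its natural order. Call the $\Phi$ moves from one element to the next *steps*. For $1\le r<\Phi$, let $I(j,r)$ consist of the first $r$ elements of $\succ_j$. This set is a final segment of the sequence $V_{j+2},V_{j+1}$ together with an initial segment of $V_j$, so it is an interval of the cycle. Hence exactly one step leaves it and exactly one step enters it.

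Let $\Gamma(X)$ be the digraph whose nodes are the steps. For each pair $(j,r)$ it has one arc, from the step leaving $I(j,r)$ to the step entering $I(j,r)$.

**Theorem 3.1** *A list $X$ of at least two distinct positions of depth zero is realizable if and only if every arc of $\Gamma(X)$ lies on a directed cycle.*

*Proof* We first show that a configuration has positions $X$ if and only if it induces the three orders just defined. By Proposition 2.1 (iii) and (iv), the condition "$S_j(i)=\emptyset$ for all $j$ and all $i\in V_j$" is equivalent to the following two conditions for all $j$:

- On $V_j$, both $\succ_{j+1}$ and $\succ_{j+2}$ reverse $\succ_j$.
- In $\succ_j$, all of $V_{j+1}$ precedes all of $V_{j+2}$.

Under these conditions, Proposition 2.1 (ii) gives $\rho_j(i)=|S_{j+1}(i)|$ for $i\in V_j$. This proves the assertion.

Up to a constant, a map $q_j$ inducing $\succ_j$ is specified by the differences $\gamma(j,r)>0$ between its $r$th and $(r+1)$st largest values. Regard $\gamma$ as a flow on $\Gamma(X)$. The change of $q_0+q_1+q_2$ along a step equals the inflow minus the outflow at that node. So the sum is constant, and can be normalized to zero, exactly when $\gamma$ is a circulation. A strictly positive circulation exists exactly when every arc lies on a directed cycle. □

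**Algorithm for Positions of Depth Zero**

**Step 1:** [Compute the orders] Sort each $V_j$ by bucket sort. If two positions coincide, answer "no." Otherwise construct the three orders and $\Gamma(X)$.

**Step 2:** [Check the condition] If some arc joins two different strongly connected components, answer "no."

**Step 3:** [Compute the bids] In each component choose an out-tree and an in-tree with a common root. Use them to complete each arc to a closed walk through the root, and let $\gamma$ be the sum of these walks. Recover $q$ from $\gamma$, and output $w(i,1)=-q_2(i)$ and $w(i,2)=q_1(i)$.

*Proof of Theorem 1.2* The case $\Phi=1$ is trivial. Otherwise the algorithm is correct by Theorem 3.1. The digraph has $3(\Phi-1)$ arcs, which can be listed in one traversal of the cycle. Its components can be found in linear time [10], and $\gamma$ can be computed by subtree sums. Each $\gamma(j,r)$ is an integer of size $O(\Phi)$, so the prices can be chosen as integers of size $O(\Phi^2)$. □

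**Example 3.2** Take $(0,3,2)$, $(0,4,1)$ and their cyclic shifts, so that $\Phi=6$ as in Yoo's example. In $\succ_j$, both elements of $V_j$ lie between the two elements of $V_{j+2}$. Let $\ell_j$ be the difference of the two values of $q_j$ on $V_j$. Then (2.1) gives $\ell_j<\ell_{j+2}$ for every $j$, which is impossible.

### 3.2 Positions of positive depth

We reduce from 3SAT [6]. Let $F$ be a formula with exactly three literal occurrences in each clause.

**Lemma 3.3** (construction) *From $F$ and an integer $m\ge1$ one can construct, in time polynomial in $m$ and the size of $F$, a spread-out list $X(F,m)$ whose positions have depth at most $m$. Its length is $m\Phi_1$, where $\Phi_1\ge100$ depends only on $F$. If $F$ is satisfiable, then $X(F,m)$ is realizable.*

**Lemma 3.4** (obstruction) *If $F$ is unsatisfiable, the lists constructed for Lemma 3.3 have the following properties.*

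(i) *$X(F,1)$ is not realizable.*

(ii) *Let $m=100\Phi_1^2$, let $K\ge1$ be an integer, and put $\Phi=Km\Phi_1$. Then*
$$\operatorname{dist}(X(F,Km))>\frac{\Phi}{12m^2\Phi_1^2}.$$

These lemmas are proved in Sects. 4 and 5.

*Proof of Theorem 1.3* An order system with the required positions is a certificate, since linear programming decides whether a configuration induces it. Hardness follows from Lemmas 3.3 and 3.4 (i). □

*Proof of Theorem 1.4* For (i), fix an unsatisfiable $F$ and let $K$ grow in Lemma 3.4 (ii). For (ii), take $K=(12m^2\Phi_1^2)^{\lceil1/\varepsilon\rceil}$. This is polynomial in the size of $F$, and the bound in Lemma 3.4 (ii) is then at least $\Phi^{1-\varepsilon}$. If $F$ is satisfiable, the distance is zero by Lemma 3.3. □

## 4 Proof of Lemma 3.3

For $0<t_1\le t_2<1$, define the point $Q=Q(j;t_1,t_2)\in\mathbb R^3$ by
$$Q_j=1-t_1-t_2,\qquad Q_{j+1}=t_1-1,\qquad Q_{j+2}=t_2 .\tag{4.1}$$
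Its coordinates sum to zero. We abbreviate $Q(j;t,t)$ to $(j,t)$. These points form *side $j$* of a triangle. Define
$$\tau(j,t)=\begin{cases}(j+1,\ 1-2t)&\text{if }t<1/2,\\ (j-1,\ 2-2t)&\text{if }t>1/2.\end{cases}$$
For $z$ on side $j$, the point $\tau z$ is the unique other point of the three sides with the same coordinate $Q_j$.

### 4.1 Periodic orbits for the clauses

Record the digit $0$ when $t<1/2$ and the digit $1$ when $t>1/2$. The *itinerary* of $z$ is the sequence of digits of $z,\tau z,\tau^2z,\dots$. On the parameter $t$, the inverse branches of $\tau$ are $\psi_0(u)=(1-u)/2$ and $\psi_1(u)=1-u/2$.

For a word $\omega=d_1\cdots d_k$, put $\psi_\omega=\psi_{d_1}\circ\dots\circ\psi_{d_k}$. It maps $(0,1)$ onto the interval of parameters whose itinerary begins with $\omega$. If $k$ is even, then $\psi_\omega(u)=(a+u)/2^k$ for some integer $a$.

Let $N\ge3$ be the number of literal occurrences in $F$. Number the variables, and separately the occurrences, by binary strings of length $\lambda=\lceil\log_2N\rceil$. Let $c(\cdot)$ be the word obtained from such a string by the substitution $0\mapsto01$, $1\mapsto10$. To an occurrence $o$ of a variable $v$ we assign the *block*
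$$00001111\ \ c(v)\ \ \sigma\ \ c(o),\qquad \sigma=\begin{cases}0011&\text{if $o$ is positive},\\ 1100&\text{if $o$ is negative}.\end{cases}$$

For each clause, let $\omega$ be the concatenation of its three blocks, and let $t$ be the fixed point of $\psi_\omega$. Since $\omega$ begins with $00$, we have $t\in[1/4,1/2]$. Since $t=a/(2^k-1)$, neither $t$ nor any of its iterates is a dyadic rational. Each block has equally many zeros and ones, so it causes no net change of side. Thus $(0,t)$ is periodic under $\tau$, with itinerary $\omega\omega\cdots$.

Call the points of these orbits *sites*. A site at which a block begins lies on side 0 and is called the *gate* of that occurrence.

The word $c(v)\sigma c(o)$ contains no four consecutive equal digits. Hence $00001111$ occurs in an itinerary only at the beginning of a block. Since the blocks are distinct, the orbits are disjoint and there are $N(12+4\lambda)\ge60$ sites.

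Put $\pi_v=\psi_{00001111\,c(v)}$, an increasing affine map. The *window* of $v$ is the interval $\pi_v((0,1))$ on side 0. The windows are disjoint, and the sites in the window of $v$ are exactly the gates of $v$. Since $\psi_{001}$ and $\psi_{110}$ have images $(3/8,1/2)$ and $(1/2,5/8)$, the positive gates lie in $\pi_v((3/8,1/2))$ and the negative gates lie in $\pi_v((1/2,5/8))$.

### 4.2 The list of positions

For $u_v\in\{3/8,1/2,5/8\}$, the *left guard* and the *right guard* of $v$ are the points
$$Q\bigl(0;\pi_v(\tfrac58-u_v),\pi_v(u_v)\bigr),\qquad Q\bigl(0;\pi_v(u_v),\pi_v(\tfrac{11}8-u_v)\bigr).$$
We count guards as belonging to side 0. Their intervals $(t_1,t_2)$ are disjoint. Each gate of $v$ lies in exactly one of these two intervals, and no other site lies in either. The midpoints are $\pi_v(5/16)$ and $\pi_v(11/16)$, so the coordinate $Q_0$ of a guard does not depend on $u_v$.

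Attach a *cluster* of $2m$ numbered bids to each site, and a cluster of $m$ numbered bids to each guard. We identify a cluster with its point. Let $V_j$ be the set of bids on side $j$, and put $V=V_0\cup V_1\cup V_2$. Then $|V|=m\Phi_1$ with $\Phi_1\ge100$.

Guards have dyadic coordinates and sites do not. It follows that two clusters have the same $Q_j$ only when they are a site $z$ on side $j$ and its image $\tau z$.

Given the numbers $u_v$ and a label *top*, *middle* or *bottom* for each site, define $\succ_j$ by the following rules.

- Clusters are ordered by decreasing $Q_j$.
- Bids within a cluster are ordered by increasing number if the cluster is on side $j$, and by decreasing number otherwise.
- If $z$ is a site on side $j$, its bids are inserted consecutively after the first $0$, $m$ or $2m$ bids of $\tau z$, according as $z$ is labeled top, middle or bottom.

This is an order system, because distinct points with coordinate sum zero are ordered oppositely by two of their coordinates. We call such systems *standard*.

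**Proposition 4.1** *In a standard system, let $i\in V_j$. If $i$ belongs to a gate, then $S_0(i)$ is the cluster of the guard whose interval contains that gate. Otherwise $S_j(i)=\emptyset$.*

*Proof* By (4.1), each coordinate $Q_{j'}$ is positive on side $j'+1$ and negative on side $j'+2$. Hence $S_j(i)\subseteq V_j$ by Proposition 2.1 (iv). Bids of the same cluster are $j$-level. A bid in another cluster on side $j$ belongs to $S_j(i)$ exactly when its $t_2$ is larger and its $t_1$ is smaller than those of $i$. □

The *reference system* is the standard system in which every $u_v=1/2$ and every label is middle. **We define $X(F,m)=(x_i\mid i\in V)$ to be its list of positions.** This list is spread out by Proposition 2.2, and its positions have depth at most $m$ by Proposition 4.1. All points used are rational with $O(\lambda)$ bits, so the list is computable in polynomial time.

For a cluster $z$ on side $j$, let $A(z)$ be the number of bids whose cluster has strictly larger $Q_j$ in the reference system. The $a$th bid $i$ of $z$ has reference rank
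$$\rho^\circ(i)=\begin{cases}A(z)+m+a-1&\text{if $z$ is a site},\\ A(z)+a-1&\text{if $z$ is a guard}\end{cases}\tag{4.2}$$
in $\succ_j$. In $\succ_0$, the gates of a window follow its left guard and precede its right guard. By Proposition 2.1 (ii),
$$x_i(j+1)=\rho^\circ(i)-\theta^\circ(i),\qquad \theta^\circ(i)=\begin{cases}m&\text{if $z$ is a positive gate},\\0&\text{otherwise.}\end{cases}\tag{4.3}$$

### 4.3 Realization from a satisfying assignment

Put $u_v=3/8$ if $v$ is true and $u_v=5/8$ if $v$ is false. Call a gate *open* if its literal is true. The open gates are exactly the sites passed by a guard endpoint when $u_v$ moves from $1/2$ to its new value. Label a site $z$ as follows:

- top, if $z$ is an open positive gate or $\tau z$ is an open negative gate;
- bottom, if $z$ is an open negative gate or $\tau z$ is an open positive gate;
- middle, otherwise.

The rules do not conflict, because $z$ and $\tau z$ lie on different sides and so are not both gates.

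**Claim 1** *This standard system has positions $X(F,m)$.*

*Proof* Let $i$ belong to a cluster $z$ on side $j$. By Proposition 4.1, $|S_j(i)|$ is the same as in the reference system. It suffices to check that $|S_{j+1}(i)|$ is also unchanged, which we do with Proposition 2.1 (ii).

Suppose $j=0$. No coordinate $Q_0$ has changed, so only open gates need attention. For an open positive gate, the rank decreases by $m$, and $S_0(i)$ changes from a guard preceding $i$ to a guard following $i$. These changes cancel. For an open negative gate, both changes are reversed.

Suppose $j\ne0$. A guard passes the value $Q_j(z)=Q_j(\tau z)$ exactly when $\tau z$ is an open gate, and then exactly one guard does so. If the gate is positive, this guard moves from before $z$ to after $z$, and the label bottom restores the rank of $i$. If the gate is negative, the guard moves the other way, and the label top restores the rank. □

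It remains to induce this system by a configuration. To a bid $i$ whose cluster is $Q(j;t_1,t_2)$, assign the point
$$Q(j;\,t_1+\delta d_i,\,t_2+\delta d_i).$$
This adds $-2\delta d_i$ to coordinate $j$ and $\delta d_i$ to each of the other two. We choose $d_i\in[-2,2]$, strictly increasing with the number of the bid within each cluster, as follows.

- For a guard, the values are otherwise arbitrary.
- For a top site they lie in $[-2,-1)$, and for a bottom site in $(1,2]$.
- For a middle site $z$, all numbers $-2d_i$ lie strictly between the $m$th and $(m+1)$st values of $d$ on $\tau z$.

Every orbit contains an open gate, since every clause is satisfied. Hence the last rule can be applied recursively without circularity. For small $\delta>0$, the resulting configuration induces the required system. This proves Lemma 3.3. □

## 5 Proof of Lemma 3.4

Call a bid *plain* if it lies in $V_0$ and does not belong to a gate. We say that a configuration on the bids of $X(F,m)$ has *error at most $\eta$* if each of its positions is within $\ell_\infty$-distance $\eta$ of the prescribed one. It is *clean* if the following conditions hold.

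**(C1)** If $i\in V_j$ and $k\in S_j(i)$, then $i$ belongs to a gate and $k$ is plain.

**(C2)** For each $j$, bids in different clusters on side $j$ are ordered by $\succ_j$ as in the reference system.

We first treat clean configurations and then reduce the general case to them.

**Proposition 5.1** *If $X(F,m)$ admits a clean configuration with error at most $\eta<m/6$, then $F$ is satisfiable.*

*Proof* By (C1), any two bids of $V_j$ are $j$-level, except for pairs $i,k$ where $i$ belongs to a gate and $k\in S_0(i)$.

Consider such a pair, and let $l\in V_0$ lie between $i$ and $k$ in $\succ_0$. If $l$ were 0-level with both, then $i$ and $k$ would be 0-level by Proposition 2.1 (iii). Therefore
$$l\in S_0(i)\ \text{ if $l$ is plain},\qquad k\in S_0(l)\ \text{ if $l$ belongs to a gate}.\tag{5.1}$$

For $i\in V_j$, put $\theta(i)=|\{k\in S_j(i)\mid k\succ_ji\}|$. By (C2), no plain bid lies between two gate bids of the same window. So (5.1) shows that $\theta$ is non-increasing along the gate bids of a window, taken in the order $\succ_0$. In this order the positive gates come first.

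Declare $v$ true if and only if some bid in a positive gate of $v$ has $\theta<m/2$. If $v$ is false, all bids in its positive gates satisfy $m/2\le\theta\le m+\eta$. If $v$ is true, all bids in its negative gates satisfy $\theta<m/2$. Consequently,
$$|\theta(i)-\theta^\circ(i)|\le m/2\quad\text{for every bid $i$ in the gate of a false literal.}\tag{5.2}$$

Suppose that some clause is not satisfied. Let $z$ be a site of its orbit, on side $j$, and let $y=\tau z$ be on side $j'$.

**Claim 2** *In $\succ_j$, some bid of $y$ precedes all bids of $z$, and some bid of $y$ follows all bids of $z$.*

*Proof of Claim 2* Put $U=V\setminus V_j$. Let $B$ be the number of bids of $U$ whose cluster has larger $Q_j$ than $z$ in the reference system. We locate both $z$ and $y$ relative to the list $U$ ordered by $\succ_j$.

*The bids of $z$.* Put $h=m/2$ if $z$ is a gate and $h=0$ otherwise. By Proposition 2.1 (ii), (4.3) and (5.2), each $i\in z$ satisfies $|\rho_j(i)-\rho^\circ(i)|\le\eta+h$. By (C2), the first bid of $z$ is preceded by exactly $A(z)-B$ bids of $V_j$, and the last by $A(z)-B+2m-1$. Applying (4.2) to these two bids gives
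$$B+m-\eta-h\ \le\ |\{k\in U\mid k\succ_ji\}|\ \le\ B+m+\eta+h\qquad(i\in z).\tag{5.3}$$

*The bids of $y$.* For $k\in y$, let $\beta(k)$ be the number of bids of $U\setminus y$ preceding $k$ in $\succ_j$. In the reference system this number is $B$. By (C1) and Proposition 2.1 (iv), the two sides that make up $U$ are ordered as in the reference system. So only bids of $V_{j'}$ can contribute to $\beta(k)-B$.

Suppose first that $y$ is not a gate. Call $k\in y$ *exceptional* if $k\in S_0(i)$ for some gate bid $i$. By (5.1), $S_0(i)$ then contains an entire guard, as well as all bids of $y$ between $i$ and $k$. Since $|S_0(i)|\le m+\eta$, at most $\eta$ bids at each end of $y$ are exceptional. Every other bid $k\in y$ is $j'$-level with all other bids of $V_{j'}$, both here and in the reference system. Hence $\beta(k)=B$ by (C2) and Proposition 2.1 (iii). In this case put $e=2\eta$.

Suppose next that $y$ is a gate. Let $C$ be the number of bids of $V_0$ following all of $y$ in $\succ_0$. By (C2), it equals its reference value. The bids of $V_0\setminus y$ contribute to $\beta(k)$ the amount
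$$C+\theta(k)\ \text{ if }j=2,\qquad C-|S_0(k)|+\theta(k)\ \text{ if }j=1.$$
The same formulas hold in the reference system, so $|\beta(k)-B|\le m/2+\eta$ by (5.2). In this case put $e=m/2+\eta$, and regard no bid of $y$ as exceptional.

In both cases, the first non-exceptional bid of $y$ is preceded by at most $B+e$ bids of $U$. The last one occupies place at least $B+2m-e$ in $U$, counting from one. At most one of $y$ and $z$ is a gate, so
$$\eta+h+e\le m/2+3\eta<m.$$
Comparing with (5.3) proves the claim. □

For a site $z$ on side $j$, let $\ell(z)$ be the difference between the largest and the smallest value of $q_j$ on its bids. Let $k,k'$ be the two bids given by Claim 2. They are $j'$-level, so (2.1) yields
$$\ell(z)<|q_j(k)-q_j(k')|<|q_{j'}(k)-q_{j'}(k')|\le\ell(\tau z).$$
This cannot hold at every site of a periodic orbit. Hence every clause is satisfied. □

For a cluster $z$ of $X(F,m)$, define its *range* as the set of integers in $[A(z),A(z)+4m)$ if $z$ is a site, and in $[A(z),A(z)+m)$ if $z$ is a guard. The ranges of the clusters on one side are disjoint and appear in the reference order. Call $i\in V_j$ *misplaced* if $\rho_j(i)$ lies outside the range of its cluster. Condition (C2) holds for any two bids that are not misplaced.

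**Proposition 5.2** *Let $m\ge1$ and $\eta\ge0$ be arbitrary. In a configuration for $X(F,m)$ with error at most $\eta$, the following hold.*

(i) *For each bid $i$, there are at most $2\eta$ bids $k$ such that $(i,k)$ violates (C1).*

(ii) *Each cluster has at most $4\eta$ misplaced bids.*

*Proof* (i) If $i\in V_j$ does not belong to a gate, then $|S_j(i)|\le\eta$. So let $i$ belong to a gate.

Every non-plain bid $k$ has $x_k(0)\ge m$. For gate bids this is Proposition 4.1. For $k\in V_2$ we have $x_k(0)=\rho^\circ(k)$, and for $k\in V_1$ we have $x_k(0)=|V|-1-\rho^\circ(k)$. Both numbers are at least $m$, because all reference labels are middle.

If $S_0(i)$ contains non-plain bids, choose one such $k$ with $|S_0(k)|$ minimum. By Proposition 2.1 (i), $S_0(k)$ consists of plain bids of $S_0(i)$. It has at least $m-\eta$ elements, while $|S_0(i)|\le m+\eta$. Hence $S_0(i)$ contains at most $2\eta$ non-plain bids.

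(ii) By Proposition 2.1 (ii), every $i\in V_j$ satisfies
$$x_i(j+1)-\eta\le\rho_j(i)\le x_i(j+1)+x_i(j)+2\eta .$$
By (4.2) and (4.3), both $x_i(j+1)$ and $x_i(j+1)+x_i(j)$ belong to the range of the cluster of $i$. Thus $\rho_j(i)$ is within $2\eta$ of that range. The claim follows because ranks are distinct integers. □

We now prove Lemma 3.4. By Proposition 5.2 with $\eta=0$, a configuration realizing $X(F,1)$ is clean. Proposition 5.1 then gives (i).

For (ii), let $m=100\Phi_1^2$. Suppose that $X(F,Km)$ admits a configuration with error at most
$$\eta'=\frac{\Phi}{12m^2\Phi_1^2}=\frac{K}{12m\Phi_1}.$$

Divide each cluster into groups of $K$ consecutively numbered bids. The groups correspond to the bids of $X(F,m)$. The reference system for $Km$ is obtained from that for $m$ by replacing each bid with its group. Hence the prescribed position of a bid in group $g$ is within distance $K$ of $Kx_g$, where $x_g$ is the position prescribed in $X(F,m)$.

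Choose one bid from each group, uniformly and independently. The chosen bids form a configuration for $X(F,m)$. We show that with positive probability it satisfies the hypothesis of Proposition 5.1.

*Cleanness.* Apply Proposition 5.2 to $X(F,Km)$. The expected number of chosen pairs violating (C1) is at most $2\eta'\Phi/K^2=1/6$. There are at most $\Phi_1$ clusters, so the expected number of chosen bids that were misplaced is at most $4\eta'\Phi_1/K=1/(3m)$. The chosen configuration is therefore clean with probability greater than $1/2$.

*Error.* Condition on the bid $i$ chosen from group $g$. Coordinate $j$ of its new position is a sum of fewer than $m\Phi_1$ independent indicator variables. Its mean is $|S_j(i)\setminus g|/K$, where $S_j(i)$ refers to the original configuration. This mean differs from $x_g(j)$ by at most $(2K+\eta')/K\le3$.

By Hoeffding's inequality [5], a sum of at most $n$ independent indicators deviates from its mean by more than $s$ with probability at most $2e^{-2s^2/n}$. Take $s=m/10$ and sum over all $g$ and $j$. The total probability is at most
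$$3m\Phi_1\cdot2e^{-m/(50\Phi_1)}=600\,\Phi_1^3\,e^{-2\Phi_1}<1/2 .$$

Some choice is therefore clean and has error at most $m/10+3<m/6$. By Proposition 5.1, $F$ is satisfiable, a contradiction. This proves Lemma 3.4. □

## References

1. Ardila, F., Billey, S.: Flag arrangements and triangulations of products of simplices. Adv. Math. **214**, 495–524 (2007)
2. Ardila, F., Ceballos, C.: Acyclic systems of permutations and fine mixed subdivisions of simplices. Discrete Comput. Geom. **49**, 485–510 (2013)
3. Bérczi, K., Mendoza-Cadena, L.M.: On the complexity of inverse bivariate multi-unit assignment valuation problems. arXiv:2406.06152 (2024)
4. De Loera, J.A., Rambau, J., Santos, F.: Triangulations: Structures for Algorithms and Applications. Springer, Berlin (2010)
5. Hoeffding, W.: Probability inequalities for sums of bounded random variables. J. Am. Stat. Assoc. **58**, 13–30 (1963)
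6. Karp, R.M.: Reducibility among combinatorial problems. In: Complexity of Computer Computations, pp. 85–103. Plenum, New York (1972)
7. Klemperer, P.: The product-mix auction: A new auction design for differentiated goods. J. Eur. Econ. Assoc. **8**, 526–536 (2010)
8. Otsuka, T., Shioura, A.: Characterization and algorithm for bivariate multi-unit assignment valuations. Jpn. J. Ind. Appl. Math. (published online 2023)
9. Santos, F.: The Cayley trick and triangulations of products of simplices. Contemp. Math. **374**, 151–177 (2005)
10. Tarjan, R.: Depth-first search and linear graph algorithms. SIAM J. Comput. **1**, 146–160 (1972)
11. Yao, Y., Yudin, F.: Fine mixed subdivisions of a dilated triangle. arXiv:2402.13342 (2024)
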